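# Learning Chain Regular Expressions from One Positive Example: A Linear-versus-Exponential Dichotomy for Extensions of Regular Patterns over Five or More Letters

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A chain regular expression is a concatenation of factors $A$, $A^+$, $A^?$ and $A^*$, where each $A$ is a set of letters. Regular patterns are a special case, and are known to be learnable from one positive example with a linear number of membership queries. We determine how far this extends among the fragments, defined by factor types, that permit constant letters and at least one of $A^+$ and $A^*$ for arbitrary sets $A$. Let $\sigma$ be the alphabet size. If the fragment permits neither $?$ nor $*$, then $O(\sigma^2n)$ queries identify any target from any positive example of length $n$, and equivalence is decidable in polynomial time. In every other such fragment, targets of size $m$ need $2^{\Omega(m)}$ queries when $\sigma\ge5$, and equivalence is PSPACE-complete over every sufficiently large fixed alphabet. In particular, this gives the complexity of equivalence for the full class of chain regular expressions, which Martens, Neven and Schwentick left open. Finally, for $\sigma\ge4$, PROSITE-style motifs have no deterministic polynomial-time learner in this model unless P = NP.

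**key words:** regular pattern, chain regular expression, membership query, query learning, equivalence problem

## 1. Introduction

A *regular pattern* is a pattern in the sense of Angluin [1] in which no variable is repeated. Since each variable stands for an arbitrary non-empty string, the pattern $a\,x\,abac\,y$ is the regular expression $a\,\Sigma^+abac\,\Sigma^+$. Expressions used in practice often have the same flat shape but richer factors. For instance, `[A-Z][a-z]+-?[0-9]+` has a character class, two variables restricted to classes, and an optional letter. Concatenations of such factors are called *chain regular expressions*. They are common in XML schemas [9], and they include the protein motifs of PROSITE [18].

We study these expressions in a model where the learner receives one string of an unknown language and may then ask membership queries. The model suits black-box applications, in which a string can be tested but an equivalence query cannot be answered.

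Angluin [4] showed that membership queries alone do not learn pattern languages efficiently, and Marron [5] studied learners that are also given an initial example. For regular patterns and an example of length $n$, Matsumoto and Shinohara [6] used $O(n^2)$ queries.

The starting point of this paper is the $O(n)$ bound of Matsumoto, Uchida, Shoudai, Suzuki and Miyahara [7]. Their algorithm scans the example from left to right and deletes redundant letters. A deletion can create a new match and make the scanned prefix redundant again. They detect this by deleting a letter at the rightmost variable found so far. They also suggest applications to active learning of regular languages, and ask for efficient learners of more expressive representations.

We find the limit of this kind of learning among chain regular expressions. A fragment is specified by the factor types that it permits, as in [8], [9]. We call it *admissible* if it permits constant letters and at least one of $A^+$ and $A^*$ for arbitrary classes $A$. Every admissible fragment falls in one column of the following table, where $\sigma$ is the alphabet size and $m$ is the target size.

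| | Neither $?$ nor $*$ permitted | $?$ or $*$ permitted, even if only on single letters |
|---|---|---|
| Membership queries, given one example | at most $(\sigma^2+2\sigma+4)n$, for all $\sigma$ | $2^{\Omega(m)}$, for $\sigma\ge5$ |
| Equivalence | time $O(\sigma m)$ | PSPACE-complete, for all sufficiently large fixed $\sigma$ |

The tractable class is much richer than the regular patterns. Its minimal deterministic automata can be exponentially large, and its inclusion problem is PSPACE-complete [9]. The rightmost variable no longer detects all redundancy, because it may be unable to absorb the surplus letters. We keep the left-to-right scan of [7], but rewrite the scanned prefix so that all redundancy can be detected at no more than $\sigma$ positions.

The equivalence results are of separate interest. Martens, Neven and Schwentick [8], [9] determined the complexity of inclusion for many fragments. For equivalence they treated some small fragments and left the general problem open. Our reduction uses the encoding of computations of Stockmeyer and Meyer [12]. It also uses the idea, found in the inclusion bounds of [8], [9], of simulating a union by sliding a padded string along an expression. The additional step is to slide an expression along itself, which yields hardness of equivalence. The query lower bound applies an adversary argument of Angluin [4] to a new family.

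Among other related work, patterns with typed variables were studied by Koshiba [10], and erasing regular patterns by Shinohara [11]. Angluin's algorithms [2], [3] learn all regular languages, using a representative sample or equivalence queries, at a cost that depends on the size of the deterministic automaton. Kinber [13] learns a restricted class of regular expressions from representative examples and membership queries. GLADE [14] uses membership queries to generalize seed inputs, without a guarantee of exact identification. Recent lower bounds concern shuffle ideals [15] and PAC learning of general regular expressions [16]. Petersen [17] proved that equivalence is PSPACE-complete for Boolean combinations of LIKE patterns.

Section 2 gives definitions. Section 3 presents the learning algorithm, and Sect. 4 proves the lower bounds. Section 5 discusses efficiency and protein motifs, and Sect. 6 concludes.

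## 2. Preliminaries

### 2.1 Chain Expression and Its Language

Let $\Sigma$ be an alphabet with $\sigma$ letters, and let $\varepsilon$ be the empty string. We write $u[t]$ for the $t$-th letter of $u$, and $u[s:t]$ for $u[s]\cdots u[t]$, which is empty if $s>t$. A substring is contiguous, while a subsequence need not be.

A *class* is a non-empty subset of $\Sigma$. We identify a letter with its singleton class. A *factor* has one of the forms $A$, $A^+$, $A^?$, $A^*$, where $A$ is a class and $A^?$ denotes $A\cup\{\varepsilon\}$. The first two forms are *mandatory* and the last two are *optional*.

A *chain expression* $E$ is a finite concatenation of factors. Its language is $L(E)$, and its *size* $|E|$ is its number of factors. It is *non-erasing* if it has no optional factor. Two expressions are *equivalent* if their languages are equal.

There are eight *types*. The types $\mathsf a,\mathsf a^+,\mathsf a^?,\mathsf a^*$ permit the four forms for singleton classes. The types $\mathsf A,\mathsf A^+,\mathsf A^?,\mathsf A^*$ permit them for all classes, including singletons. For a set $T$ of types, the *fragment* $\mathcal{CH}(T)$ consists of the chain expressions whose factors are permitted by $T$.

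We call $T$ *admissible* if it meets both $\{\mathsf a,\mathsf A\}$ and $\{\mathsf A^+,\mathsf A^*\}$. An admissible fragment contains all regular patterns or all erasing regular patterns.

**Example 1:** For $\sigma\ge2$, the non-erasing expression $\Sigma^+a\,\Sigma^k$ has size $k+2$. A deterministic automaton for its language must remember which of the last $k$ letters equal $a$, so it has at least $2^k$ states.

### 2.2 Learning Model

The target is a language $L=L(E_*)$, where $E_*$ belongs to a known fragment. The learner receives an arbitrary *positive example* $w\in L$. For any $u\in\Sigma^*$, the membership query $\mathbf{MQ}(u)$ is true if and only if $u\in L$. The learner must halt and output a representation of $L$.

Our algorithm receives no further information and outputs a non-erasing chain expression. Our lower bounds hold even if the learner is given a bound on $|E_*|$ and may use any representation for its output.

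## 3. An Efficient Query Learning Algorithm for Non-Erasing Chain Expressions

**Theorem 1:** Let $L$ be the language of a non-erasing chain expression over $\sigma$ letters. Given any $w\in L$ of length $n$, Algorithm *LearnChain* identifies $L$ in deterministic polynomial time. It asks at most $(\sigma^2+2\sigma+4)n$ membership queries, each of length at most $n+1$.

The proof is given at the end of this section.

### 3.1 Saturated Expressions

We describe a non-erasing expression by its classes $A_1,\dots,A_m$ and the set $P\subseteq\{1,\dots,m\}$ of positions that carry $+$.

A *run* on $u$ is a sequence of states $\rho(0),\dots,\rho(|u|)$ in $\{0,\dots,m\}$ such that, for each $t\ge1$, we have $u[t]\in A_{\rho(t)}$ and either
$$\rho(t)=\rho(t-1)+1\qquad\text{or}\qquad\rho(t)=\rho(t-1)\in P.$$
A step of the second kind is a *loop step*. Let $L_q$ be the set of strings with a run from $q$ to $m$. A run from $0$ to $m$ is *accepting*, so $L=L_0$. Let $B_i=A_1\cdots A_i$, a set of strings of length $i$.

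We use two immediate facts. First, a run from $0$ satisfies $\rho(t)\le t$, and equality implies $u[1:t]\in B_t$. Second, deleting a letter read by a loop step of an accepting run leaves a string in $L$.

An expression is *saturated* if
$$p\in P,\quad |p-p'|=1,\quad A_{p'}\subseteq A_p\quad\Longrightarrow\quad p'\in P.$$
If $A\subseteq B$, then $B^+A$ is equivalent to $B^+A^+$, and $AB^+$ is equivalent to $A^+B^+$. Closing $P$ under the displayed rule therefore preserves the language. For the rest of this section, the target is described by a saturated expression.

**Lemma 1:** Choose $a_t,b_t\in A_t$ for $1\le t\le m$ such that

- $a_t\notin A_{t-1}$ whenever $t>1$ and $A_t\not\subseteq A_{t-1}$;
- $b_t\notin A_{t+1}$ whenever $t<m$ and $A_t\not\subseteq A_{t+1}$.

Then $p\in P$ if and only if $a_1\cdots a_p\,b_p\cdots b_m\in L$.

**Proof.** If $p\in P$, the string is clearly accepted. Conversely, the string has length $m+1$, so an accepting run has exactly one loop step. Say that it occurs in state $j\in P$, at time $j+1$. If $j=p$, we are done.

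If $j<p$, then $a_t$ is read into state $t-1$ for $j<t\le p$. The choice of $a_t$ gives $A_j\supseteq A_{j+1}\supseteq\cdots\supseteq A_p$.

If $j>p$, then $b_t$ is read into state $t+1$ for $p\le t<j$. The choice of $b_t$ gives $A_p\subseteq\cdots\subseteq A_j$.

In both cases saturation implies $p\in P$. ∎

**Corollary 1:** Two non-erasing chain expressions are equivalent if and only if their saturations are identical. For expressions of size at most $m$, this can be decided in time $O(\sigma m)$.

**Proof.** The shortest strings of $L$ form $B_m$, which determines the classes. Lemma 1 then determines $P$. Saturation needs at most two class comparisons for each position that belongs to the final set $P$. ∎

### 3.2 Fitted Prefixes

For $1\le p\le i\le m$, we say that $p$ is *dominant at $i$* if $A_t\subseteq A_p$ for all $p<t\le i$. In particular, $i$ is dominant at $i$. If $p<p'$ are both dominant at $i$, then $A_{p'}\subseteq A_p$. Thus the classes of the dominant positions form a chain under inclusion.

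**Fitted Prefix:** A string $y\in B_i$ is *fitted* if $y[t]\notin A_p$ whenever $t\le i$, the position $p$ is dominant at $t-1$, and $A_t\not\subseteq A_p$.

Every prefix of a fitted string is fitted. A fitted string of length $i<m$ can be extended once $A_1,\dots,A_{i+1}$ are known. Take the least $p$ that is dominant at $i$ and has $A_{i+1}\not\subseteq A_p$, and append a letter of $A_{i+1}\setminus A_p$. This letter also avoids the classes of all later dominant positions. If no such $p$ exists, append any letter of $A_{i+1}$.

Let
$$K=\{p\in P: p<m\text{ and }A_{p+1}\subsetneq A_p\}.$$
We define sets $C_i$ of *check positions*. Put $C_0=C_1=\emptyset$. For $i\ge2$, the set $C_i$ consists of

- the position $i-1$;
- for each class $A$, the largest $p<i$ such that $p\in K$, $A_p=A$ and $p$ is dominant at $i$, if there is one.

The classes in the second item form a chain and have at least two letters each. Hence $|C_i|\le\sigma$. The set $C_i$ can be computed from $A_1,\dots,A_i$ and $K\cap\{1,\dots,i-1\}$.

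For $p<|y|$, let $y\langle p\rangle$ be $y$ with its $(p+1)$-th letter deleted.

**Lemma 2:** Let $y$ be fitted and of length $i$, and let $x$ be any string. Suppose that $yx$ has an accepting run $\rho$ with $\rho(i)<i$. Then $y\langle p\rangle x\in L$ for some $p\in C_i\cap P$ that is dominant at $i$.

**Proof.** Let the first loop step of $\rho$ occur in state $p_0\in P$, at time $p_0+1\le i$.

We first show that $p_0$ is dominant at $i$. Otherwise, let $t$ be least with $p_0<t\le i$ and $A_t\not\subseteq A_{p_0}$. Then $p_0$ is dominant at $t-1$, so $y[t]\notin A_{p_0}$. On the other hand, $p_0\le\rho(t)\le t-1$, so $y[t]\in A_{\rho(t)}\subseteq A_{p_0}$. This is a contradiction.

Let $p$ be the largest position below $i$ that belongs to $P$, is dominant at $i$, and has $A_p=A_{p_0}$. We claim that $p\in C_i$. This is clear if $p=i-1$. If $p<i-1$ and $A_{p+1}=A_p$, then $p+1\in P$ by saturation, contradicting the choice of $p$. So in this case $A_{p+1}\subsetneq A_p$ and $p\in K$. Since $K\subseteq P$, the maximality of $p$ gives $p\in C_i$.

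Let $\theta$ be the last time at which $\rho$ is in state $p$. A loop step has occurred by that time, so $\theta\ge p+1$. Each letter at a time in $\{p+1,\dots,\theta\}$ is read into a state between $p_0$ and $p$. It therefore belongs to $A_{p_0}=A_p$.

We obtain another accepting run by using state $\min\{t,p\}$ at each time $t\le\theta$ and following $\rho$ afterwards. Its step at time $p+1$ is a loop step. Deleting that letter gives $y\langle p\rangle x\in L$. ∎

**Example 2:** Let $\Sigma=\{a,b,c\}$ and $E_*=\Sigma^+a^+c\,\{a,b\}^+a^+c$. The string $y=cacba$ is fitted, and $C_5=\{1,4\}$. For $x=cbac$, the string $yx$ is accepted with $\Sigma^+$ matching $cacb$. We have $y\langle1\rangle x\in L$ but $y\langle4\rangle x\notin L$. Thus the last check position alone does not suffice.

### 3.3 Outline of Algorithm LearnChain

The algorithm maintains a positive string consisting of a fitted prefix $y$ and the unread suffix of $w$. Each iteration consumes one letter of that suffix. Procedure *Probe* then either finds the next class or certifies that a prefix of $y$ already suffices.

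**Algorithm 1** *LearnChain*

**Input:** a string $w\in L$ of length $n$.

```
1: y := ε
2: for j := 1 to n do
3:    c := w[j];  v := w[j+1 : n]
4:    if Probe(y, c, v) = advance then
5:       extend y by one letter to a fitted string
6:    else
7:       while not MQ(yv) do delete the last letter of y
8: m := |y|;  determine P by the m queries of Lemma 1
9: output the expression given by A_1, ..., A_m and P
```

**Procedure 2** *Probe*$(y,c,v)$

**Input:** a fitted string $y$ of length $i$, a letter $c$ and a string $v$ such that $ycv\in L$. The classes $A_1,\dots,A_i$ and the set $K\cap\{1,\dots,i-1\}$ are known.

```
1: if MQ(yv), or MQ(y<p> d v) for some p ∈ C_i and d ∈ Σ,
      then return retreat
2: A_{i+1} := { d ∈ Σ : MQ(y d v) }
3: if i ≥ 1 and A_{i+1} ⊊ A_i then
4:    choose e ∈ A_i \ A_{i+1}
5:    if MQ(y<p> e c v) for some p ∈ C_i with y<p> e ∉ B_i
         then return retreat
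6:    if MQ(y e c v) then record i ∈ K else record i ∉ K
7: else record i ∉ K
8: return advance
```

### 3.4 Correctness of Algorithm LearnChain

**Lemma 3:** If *Probe* returns *retreat*, then $v\in L_q$ for some $q\le i$. If it returns *advance*, then $i<m$ and $v\in L_{i+1}$, and it has correctly determined $A_{i+1}$ and whether $i\in K$.

**Proof.** Each query in line 1 has exactly $i$ letters before $v$. An accepting run therefore starts reading $v$ in a state at most $i$. In line 5, the string $y\langle p\rangle e$ has length $i$ and is not in $B_i$. An accepting run is in a state at most $i-1$ after this string, and at most $i$ after $c$. This proves the first statement.

Suppose that line 1 does not return, and let $\rho$ be an accepting run on some string $ydv$. Lemma 2 implies $\rho(i)=i$. The next step is not a loop step, since $yv\notin L$. Hence $i<m$, $d\in A_{i+1}$ and $v\in L_{i+1}$. These conclusions apply to $d=c$. Conversely, since $v\in L_{i+1}$, we have $ydv\in L$ for every $d\in A_{i+1}$. So line 2 is correct.

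Line 7 is correct by the definition of $K$. For line 6, we must show that $i\in P$ if and only if $yecv\in L$. The forward implication follows from $e\in A_i$, $c\in A_{i+1}$ and $v\in L_{i+1}$.

For the converse, let $\rho$ be an accepting run on $yecv$. If $\rho(i)=i$, then $e\notin A_{i+1}$ forces a loop step in state $i$, so $i\in P$.

If $\rho(i)<i$, Lemma 2 gives a position $p\in C_i\cap P$, dominant at $i$, with $y\langle p\rangle ecv\in L$. Since line 5 did not return, $y\langle p\rangle e\in B_i$. Thus $y[t]\in A_{t-1}$ for $p+2\le t\le i$. As $y$ is fitted and $t-1$ is dominant at $t-1$, it follows that $A_t\subseteq A_{t-1}$ for these $t$. Dominance of $p$ also gives $A_{p+1}\subseteq A_p$. Saturation now implies $i\in P$. ∎

**Proof of Theorem 1.** We claim that after $j$ iterations, $y$ is fitted, the information required by *Probe* is known, and $y\,w[j+1:n]\in L$. This holds initially. By Lemma 3, it is preserved by *advance*. After *retreat*, Lemma 3 gives $q\le|y|$ with $y[1:q]\,v\in L$. Hence line 7 terminates, and it restores the claim.

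At the end, $y\in L$ and $|y|\le m$, so $|y|=m$. All classes are then known, and line 8 finds $P$ by Lemma 1.

A call of *Probe* asks at most $1+\sigma^2$ queries in line 1, $\sigma$ in line 2, $\sigma$ in line 5, and one in line 6. Line 7 of the main algorithm asks one query for each retreat and one for each deleted letter. Every deleted letter was added by an advance, so line 7 asks at most $n$ queries in total. Line 8 asks $m\le n$ queries. The sum is at most $(\sigma^2+2\sigma+4)n$.

Since $|ycv|\le n$ throughout, every query has length at most $n+1$. All other operations take polynomial time. ∎

## 4. Lower Bounds for Fragments with Optional Factors

In this section, $T$ is an admissible set that contains an optional type. We can therefore fix $\circ\in\{?,*\}$ such that $a^\circ$ is permitted for every letter $a$. We can also fix $\diamond\in\{+,*\}$ such that $A^\diamond$ is permitted for every class $A$.

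**Theorem 2:** Let $T$ be admissible and contain an optional type, and let $\sigma\ge5$. For each $h\ge1$, there are $2^h$ expressions in $\mathcal{CH}(T)$, each of size $11h+5$, with a common positive example of length 4 and the following property. A learner that is given this example and asks at most $q$ queries identifies a uniformly chosen one of their languages with probability at most $(q+1)/2^h$. The learner may be randomized and computationally unbounded.

**Theorem 3:** There are constants $\sigma_0$ and $c>0$ such that the following hold for every fixed alphabet with $\sigma\ge\sigma_0$ and every admissible $T$ that contains an optional type.

1. Equivalence for $\mathcal{CH}(T)$ is PSPACE-complete.
2. For infinitely many $m$, there are inequivalent $E,E'\in\mathcal{CH}(T)$ of size at most $m$ whose languages agree on all strings shorter than $2^{c\sqrt m}$.

The second statement shows that the difficulty is not confined to uninformative examples. For these pairs, no collection of labelled strings or membership queries of polynomial length separates the two targets.

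### 4.1 An Exponential Number of Queries

Assume $\{0,1,2,3,4\}\subseteq\Sigma$, and put $D=\{1,2,3,4\}$. For a string $\alpha$, let $O(\alpha)=\alpha[1]^\circ\cdots\alpha[|\alpha|]^\circ$. We use the $2^h$ strings
$$\alpha=4x_11\;4x_21\cdots4x_h1,\qquad x_1,\dots,x_h\in\{2,3\}.$$
With $S=(1^\circ2^\circ3^\circ4^\circ)^{2h}$, define
$$E_0=D^\diamond\,0\,S\,0\,\Sigma^\diamond,\qquad E_\alpha=D^\diamond\,0^\circ\,O(\alpha)\,0\,S\,0\,\Sigma^\diamond .$$
Then $|E_\alpha|=11h+5$ and $1000\in L(E_0)\subseteq L(E_\alpha)$.

**Lemma 4:** The sets $L(E_\alpha)\setminus L(E_0)$ are non-empty and pairwise disjoint.

**Proof.** A *descent* is a pair of adjacent letters in which the first is larger. A string in $L(S)$ has at most $2h-1$ descents, whereas $\alpha$ has $2h$. So $\alpha\notin L(S)$. In any string of $L(E_0)$, the substring between the first two zeros belongs to $L(S)$. Hence $10\alpha000\in L(E_\alpha)\setminus L(E_0)$.

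Deleting any one letter of $\alpha$ gives a string $\beta$ with $2h-1$ descents and no equal neighbours. Thus $\beta$ consists of $2h$ strictly increasing blocks, and $L(O(\beta))\subseteq L(S)$. It follows that a string $y\in L(O(\alpha))\setminus L(S)$ uses every factor of $O(\alpha)$. Collapsing each block of equal letters in such a $y$ to one letter recovers $\alpha$.

Now let $u\in L(E_\alpha)\setminus L(E_0)$. Write $u=g\,0^e\,y\,0\,y'\,0\,z$ according to the definition of $E_\alpha$. If $e=0$, then $D^\diamond$ matches $gy$, so $u\in L(E_0)$. If $e\ge2$, then $0S0$ matches the first two zeros, and again $u\in L(E_0)$. The same conclusion holds if $e=1$ and $y\in L(S)$.

Therefore $e=1$ and $y\notin L(S)$. The string $y$ lies between the first two zeros of $u$ and determines $\alpha$. ∎

**Proof of Theorem 2.** Give a deterministic learner the example $1000$, and answer its first $q$ queries according to $L(E_0)$. By Lemma 4, these answers are correct for all but at most $q$ targets $E_\alpha$. On the remaining targets the learner behaves identically, so it succeeds on at most one of them. It thus succeeds on at most $q+1$ targets. Averaging over random choices gives the bound for randomized learners. ∎

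### 4.2 Sliding an Expression along Itself

Let $\#\in\Sigma$ and $J\subseteq\Lambda\subseteq\Sigma\setminus\{\#\}$. Let $Z,S_1,\dots,S_k$ be chain expressions over $\Lambda$. Let $X,X',H,H_0$ be chain expressions over $J$ such that $\varepsilon\in L(X)\subseteq L(X')$ and $\varepsilon\notin L(H)\cup L(H_0)$. Define
$$F_0=\#^\circ Z\,\#^\circ H_0,\qquad F_j=\#^\circ S_j\,\#^\circ H\quad(1\le j\le k),$$
$$E=X\,F_0F_1\cdots F_k\,\Sigma^\diamond,\qquad E'=X'\,F_0F_1\cdots F_k\,\Sigma^\diamond .$$
Clearly $L(E)\subseteq L(E')$. We call the two factors $\#^\circ$ in each $F_j$ its *opening* and *closing markers*.

Put $U=L(Z)\setminus\bigcup_{j=1}^kL(S_j)$. A non-empty string is *sealed* if its first letter is outside $J$ and none of its substrings belongs to $L(H)$.

**Lemma 5:** Suppose that

- (a) $L(X')\setminus L(X)\subseteq L(F_0\cdots F_{j-1})$ for $1\le j\le k$;
- (b) $L(H_0)\subseteq L(HF_{j+1}\cdots F_k)$ for $1\le j\le k$;
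- (c) some $x_0\in L(X')\setminus L(X)$ has no prefix in $L(XF_0\cdots F_k)$.

Then every string in $L(E')\setminus L(E)$ has a substring in $U$. Moreover, if $U$ contains a sealed string, then $L(E)\ne L(E')$.

**Proof.** Let $u\in L(E')\setminus L(E)$. Write $u=x\,\#^ez\,\#^{e'}g\,u'$, where $x\in L(X')$, $z\in L(Z)$, $g\in L(H_0)$ and $u'\in L(F_1\cdots F_k\Sigma^\diamond)$. Then $x\notin L(X)$ and $u'\ne\varepsilon$.

Suppose that $z\in L(S_j)$. We can then match $u$ with $E$ as follows. Match $X$ with $\varepsilon$, and $F_0\cdots F_{j-1}$ with $x$, using (a). Match $\#^\circ S_j\#^\circ$ with $\#^ez\#^{e'}$. Match $HF_{j+1}\cdots F_k$ with $g$, using (b), and $\Sigma^\diamond$ with $u'$. This contradicts $u\notin L(E)$, so $z\in U$.

For the second statement, let $z\in U$ be sealed, and choose $u'\in L(H_0F_1\cdots F_k\Sigma^\diamond)$. Then $u=x_0\,\#z\#\,u'$ belongs to $L(E')$. Suppose that it also matches $E$, and consider the factor that matches its first $\#$.

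- It is not the final $\Sigma^\diamond$, by (c).
- It is not the opening marker of $F_0$, because $x_0\notin L(X)$.
- It is not a closing marker, because the next letter $z[1]$ is outside $J\cup\{\#\}$.

So it is the opening marker of some $F_j$ with $j\ge1$, and $S_j$ matches a prefix of $z$. This prefix is proper because $z\in U$. The closing marker must then match $\varepsilon$, and the match of $H$ starts inside $z$. That match cannot include the following $\#$. Hence $z$ has a substring in $L(H)$, contradicting the assumption that $z$ is sealed. ∎

### 4.3 PSPACE-Completeness of Equivalence

We use the following standard form of the encoding in [12]. Let $\Gamma$ be a finite alphabet with a distinguished letter $f$, and let $\delta:\Gamma^3\to\Gamma$. A *seed* is a string $\gamma_1\cdots\gamma_{\ell+1}$ over $\Gamma\setminus\{f\}$, where $\ell\ge2$. It generates an infinite sequence by
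$$\gamma_{t+\ell}=\delta(\gamma_{t-1},\gamma_t,\gamma_{t+1})\qquad(t\ge2).\tag{1}$$
The seed is *accepting* if $f$ occurs in this sequence.

**Proposition 1:** There are fixed $\Gamma$, $f$ and $\delta$ for which deciding whether a seed is accepting is PSPACE-hard. In addition, for infinitely many $\ell$, there is an accepting seed whose first $f$ occurs after position $2^{\ell-1}$.

**Proof.** Take a deterministic one-tape machine that decides a padded version of QBF without leaving its $n$ input cells. Let it begin by counting to $2^n$ on a second track, and let it repeat its last configuration forever if it rejects. Write its configurations consecutively, each preceded by a border symbol, with the state recorded in the scanned cell. Use $f$ for a cell scanned in the accepting state.

With $\ell=n+1$, the sequence obeys a fixed local rule of the form (1) up to its first $f$. The seed is the initial configuration between two border symbols. ∎

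Fix a seed. Let $\tau$ be a new letter and put $\Delta=\Gamma\cup\{\tau\}$. Set $\sigma_0=|\Gamma|+4$.

**Lemma 6:** If $\sigma\ge\sigma_0$, one can construct in polynomial time an instance of Sect. 4.2 that satisfies (a)–(c), with $E,E'\in\mathcal{CH}(T)$ of size $O(\ell^2)$, such that

1. if the seed is accepting, then $U$ contains a sealed string;
2. if $z\in U$, then $\gamma_N=f$ for some $N\le|z|$.

**Proof.** We distinguish two cases.

*Case 1: $\mathsf A^+\in T$.* Take $\diamond=+$, and let
$$r=\tau^+\gamma_1^+\,\tau^+\gamma_2^+\cdots\tau^+\gamma_{\ell+1}^+\,\Delta^+f^+\tau^+ .$$
Let $s_1,\dots,s_k$ be the following expressions, where $a,b,c,d$ range over $\Gamma$:
$$\Delta^+a^+b^+\Delta^+\qquad(a\ne b),$$
$$\Delta^+a^+\tau^+b^+\tau^+c^+\tau^+(\Gamma^+\tau^+)^{\ell-2}d^+\Delta^+\qquad(d\ne\delta(a,b,c)).$$

A string of $L(r)$ avoids all expressions of the first kind exactly when it has the form $\tau^+g_1^+\tau^+\cdots g_N^+\tau^+$ with $g_t\in\Gamma$. The sequence $g_1,\dots,g_N$ then begins with the seed and ends with $f$. The string also avoids the second kind exactly when this sequence obeys (1). Thus $L(r)\setminus\bigcup_jL(s_j)$ is non-empty exactly when the seed is accepting, and each of its strings satisfies the conclusion of statement 2.

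Let $J=\{0,1\}$ consist of two new letters, and put $\Lambda=\Delta\cup J$. Obtain $Z$ from $r$, and $S_j$ from $s_j$, by adding $J$ to every class. Put $H=J^+$. Adding $J$ does not affect membership of strings over $\Delta$, and every non-empty string over $\Delta$ is sealed. This proves statement 1.

For statement 2, fix a match of $z\in U$ with $Z$. Replace each letter of $J$ in $z$ by a letter from the original class of the factor that matches it. This gives $\bar z\in L(r)$ with $|\bar z|=|z|$. If $\bar z\in L(s_j)$, the same match shows that $z\in L(S_j)$, which is impossible. Statement 2 follows.

Put $H_0=(J^+)^M$, where $M$ is the number of mandatory factors in $F_1\cdots F_k$. Every mandatory factor used so far is $A^+$ with $J\subseteq A$. Hence each expression on the right of (a) or (b) matches every string over $J$ whose length is at least its number of mandatory factors. This gives (b).

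Let $R$ be the number of mandatory factors in $F_0\cdots F_{k-1}$.

- If $\circ$ is $?$, let $X=(0^?)^{R-1}$, $X'=(0^?)^R$ and $x_0=0^R$.
- If $\circ$ is $*$, let $X$ and $X'$ consist of the first $R$ and $R+1$ factors of $0^*1^*0^*\cdots$, respectively. Let $x_0=1010\cdots$ have length $R$.

In both cases, every string of $L(X')\setminus L(X)$ has length at least $R$, which gives (a). The string $x_0$ belongs to this difference and is shorter than every string of $L(F_0\cdots F_k)$, which gives (c). Here $k$ is constant, and the total size is $O(\ell)$.

*Case 2: $\mathsf A^+\notin T$.* By admissibility, single letters and all starred classes are permitted. Take $\circ=\diamond=*$. Put $p=\gamma_1\tau\cdots\gamma_{\ell+1}\tau$, and let $s_1,\dots,s_k$ be the following expressions over $\Delta$:

- each proper prefix $p'$ of $p$, including $\varepsilon$;
- $p'b\,\Delta^*$, where $p'$ is a proper prefix of $p$ and $p'b$ is not a prefix of $p$;
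- $\Delta^*bc\,\Delta^*$, where $b,c\in\Gamma$ or $b=c=\tau$;
- $\Delta^*bc$, where $b,c\in\Delta$ and $bc\ne f\tau$;
- $\Delta^*a\tau b\tau c\tau(\Gamma^*\tau)^{\ell-2}d\,\Delta^*$, where $a,b,c,d\in\Gamma$ and $d\ne\delta(a,b,c)$.

A string over $\Delta$ avoids all these languages exactly when it starts with $p$, alternates between $\Gamma$ and $\tau$, ends with $f\tau$, and obeys (1). These are the strings $\gamma_1\tau\cdots\gamma_N\tau$ with $\gamma_N=f$.

Let $\flat$ be a new letter, and put
$$J=\Delta,\qquad\Lambda=\Delta\cup\{\flat\},\qquad Z=\Lambda^*,\qquad H=\Delta^*\tau\Delta^*\tau\Delta^*.$$
Obtain $S_j$ from $s_j$ by replacing each original factor $A^*$ by $(A\cup\{\flat\})^*$, replacing each mandatory letter $b$ by $\Delta^*b\,\flat^*$, and putting $\flat^*$ in front.

If erasing all occurrences of $\flat$ from $z$ gives a string of $L(s_j)$, then $z\in L(S_j)$. This proves statement 2.

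For statement 1, let $b_1\cdots b_t$ be a string over $\Delta$ outside every $L(s_j)$, and put $z=\flat b_1\flat b_2\cdots\flat b_t\flat$. No two letters of $\Delta$ are adjacent in $z$, so $z$ is sealed. For the same reason, in a match of $z$ with $S_j$, each $\Delta^*$ inserted before a mandatory letter would match $\varepsilon$. Erasing $\flat$ would then give a match with $s_j$. Hence $z\in U$.

Call the string of mandatory letters of an expression its *skeleton*. If $F_1\cdots F_k$ has skeleton $c_1\cdots c_M$, put $H_0=\Delta^*c_1\Delta^*\cdots c_M\Delta^*$. Each expression on the right of (a) or (b) ends with $\Delta^*$ and has $\Delta^*$ immediately before every mandatory letter. It therefore matches every string over $\Delta$ that contains its skeleton as a subsequence. This gives (b).

Take the skeleton of $F_0\cdots F_{k-1}$, and between any two equal neighbours insert a different letter of $\Gamma$. Call the result $x_0$, and let $R=|x_0|$. Put
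$$X=(\Delta\setminus\{x_0[1]\})^*\cdots(\Delta\setminus\{x_0[R]\})^*,\qquad X'=\Delta^*.$$

Suppose that $u\in\Delta^*$ does not contain $x_0$ as a subsequence. Greedy matching writes $u=u_1x_0[1]u_2\cdots x_0[t-1]u_t$, where $t\le R$ and each $u_s$ avoids $x_0[s]$. Neighbouring letters of $x_0$ differ, so $x_0[s-1]u_s$ matches the $s$-th factor of $X$ for $2\le s\le t$. Thus $u\in L(X)$. Every string in $L(X')\setminus L(X)$ therefore contains $x_0$ as a subsequence, and (a) follows.

In a match of $x_0$ with $X$, induction on $t$ shows that $x_0[t]$ must use a factor of index greater than $t$. This is impossible for $t=R$, so $x_0\notin L(X)$. Also, $x_0$ has fewer occurrences of $\tau$ than the skeleton of $F_0\cdots F_k$. This gives (c).

There are $O(\ell)$ expressions $s_j$, each of size $O(\ell)$, so the total size is $O(\ell^2)$. ∎

**Proof of Theorem 3.** Equivalence of regular expressions belongs to PSPACE [12]. By Lemmas 5 and 6, $L(E)\ne L(E')$ if and only if the seed is accepting. Proposition 1 and the closure of PSPACE under complement give the first statement.

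For the second statement, take the seeds whose first $f$ occurs after position $2^{\ell-1}$. By the same lemmas, every string on which $E$ and $E'$ differ is longer than $2^{\ell-1}$. Both expressions have size $O(\ell^2)$. ∎

Theorems 1 and 2 give the dichotomy.

**Corollary 2:** Fix an alphabet with at least five letters, and let $T$ be admissible. The following are equivalent.

1. $T$ contains no optional type.
2. $\mathcal{CH}(T)$ is learnable in polynomial time from one positive example $w$ with $O(|w|)$ membership queries.
3. $\mathcal{CH}(T)$ is learnable from one positive example $w$, with unlimited computation, using a number of membership queries polynomial in $|w|$ and the target size.

## 5. Discussion

### 5.1 Efficiency of Algorithm LearnChain

For every fixed $\sigma\ge2$, Theorem 1 is optimal up to a constant factor. A string $w$ of length $n$ belongs to $2^{(\sigma-1)n}$ distinct languages of the form $A_1\cdots A_n$. Any deterministic learner must therefore ask at least $(\sigma-1)n$ queries on one of them.

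For regular patterns alone, the bound $5n$ of [7] is smaller than ours. The count above shows that dependence on $\sigma$ is unavoidable once arbitrary classes are allowed.

### 5.2 Practical Applications to Protein Motifs

Protein motifs are among the applications mentioned in [7]. A PROSITE motif combines character classes with gaps of bounded length [18]. We model it by a *gapped motif*, an expression $\Sigma^*G\,\Sigma^*$ in which every factor of $G$ is a class or $\Sigma^?$. A maximal sequence of factors $\Sigma^?$ is a *flexible gap*. Gapped motifs do not form an admissible fragment, so Sect. 4 does not apply to them. Sliding still gives a computational lower bound.

**Theorem 4:** Let $\sigma\ge4$. Equivalence is coNP-hard for gapped motifs with one flexible gap. Unless P = NP, no deterministic algorithm learns these motifs from one positive example and membership queries in time polynomial in the example length and a given bound on the target size.

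**Proof.** Assume $\{0,1,2,\#\}\subseteq\Sigma$, with $1$ and $2$ representing true and false. Let $\varphi$ be a DNF formula with $r$ variables and $k\ge1$ satisfiable terms. Let $D_{j,i}$ contain $0$ and the values that term $j$ allows for variable $i$. Define
$$F_0=\{0,\#\}\,\{0,1,2\}^r\,0^{k(r+1)},\qquad F_j=\{0,\#\}\,D_{j,1}\cdots D_{j,r},$$
$$M_g=\Sigma^*\,(\Sigma\setminus\{0\})\,(\Sigma^?)^g\,F_0F_1\cdots F_k\,\Sigma^*.$$
Put $R=|F_0\cdots F_{k-1}|$. We show that $L(M_{R-1})=L(M_R)$ if and only if $\varphi$ is a tautology. Clearly $L(M_{R-1})\subseteq L(M_R)$.

Suppose that $\varphi$ is a tautology, and consider a match with $M_R$ whose gap has length $R$. If the gap contains a non-zero letter, we can match that letter with $\Sigma\setminus\{0\}$ and shorten the gap.

Otherwise the gap is $0^R$. It is followed by $z\,0^{k(r+1)}$ for some $z\in\{0,\#\}\{0,1,2\}^r$. Complete the partial assignment in $z$ arbitrarily. The completion satisfies some term $j$, so $z\in L(F_j)$. We can now match $F_0\cdots F_{j-1}$ with the last zeros of the gap, $F_j$ with $z$, and $F_{j+1}\cdots F_k$ with the following zeros. The gap again becomes shorter.

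Conversely, suppose that $z\in\{1,2\}^r$ falsifies $\varphi$. Then
$$u=\#\,0^R\,\#z\,0^{2k(r+1)}\in L(M_R).$$
Suppose that $u$ matches $M_{R-1}$. For reasons of length, the block $F_0\cdots F_k$ starts no later than the second $\#$. The factor $\Sigma\setminus\{0\}$ must therefore match the first $\#$, and the block starts between 1 and $R$ positions before the second $\#$. That second $\#$ lies inside the block, so it matches the first factor of some $F_j$ with $j\ge1$. Then $z$ satisfies term $j$, a contradiction.

Finally, suppose that a polynomial-time learner exists. Give it the size bound $|M_R|$ and the example $\#0^{|F_0\cdots F_k|}$, which belongs to both languages. Answer its queries according to $M_{R-1}$, and also evaluate each query against $M_R$. If some query separates the motifs, they are inequivalent. Otherwise the same execution is valid for both targets, so they are equivalent. This decides DNF tautology in polynomial time. ∎

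## 6. Conclusion

Over any fixed alphabet, one positive example and a linear number of membership queries identify every non-erasing chain regular expression. Over at least five letters, every admissible fragment with an optional type needs exponentially many queries. Over sufficiently large fixed alphabets, the same boundary separates linear-time equivalence from PSPACE-complete equivalence.

The classification does not cover fragments that lack constants or lack both $\mathsf A^+$ and $\mathsf A^*$. Its lower bounds do not cover alphabets of two to four letters. It also remains open whether $O(\sigma n)$ queries suffice in Theorem 1.
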